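# NEARLY MINIMAX VARIANCE AT EVERY SAMPLE SIZE FOR SMOOTH FUNCTIONS OF MANY ORDERED VARIABLES

Claude

*Autonomous unpublished manuscript*

Scrambled nets integrate a smooth function of $s$ variables with variance $O(n^{-3}(\log n)^{s-1})$, but that rate may not appear until $n$ is enormous. This paper asks how early any method can reach it. To each set $u$ of variables we attach a count $R(u)$. For fixed $|u|$ it is comparable to the product of the second, fourth, sixth, … largest indices in $u$. We construct one unbiased linear rule, with signed coefficients and no tuning parameters, whose variance is at most
$$n^{-1+\varepsilon}\sum_{|u|>0}C^{|u|}\min(1,R(u)/n)^{2r}\,\|f_u\|_r^2$$
for every $n\ge4$, every dimension and every integer smoothness $r$. Here the $f_u$ are the ANOVA effects, and $C$ depends only on $r$ and $\varepsilon>0$.

Consider weighted Sobolev classes whose weights respect the order of the variables and decay faster than geometrically in $|u|$. On each such class the rule attains the best dimension-free exponent among all randomized algorithms. Under a further condition on sets of even size, satisfied by product weights, it is minimax to within $n^{o(1)}$ at every sample size, uniformly in $s$. A nonadaptive design cannot in general do as well without knowing the order.

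*Key words and phrases.* ANOVA decomposition, gain coefficient, integration, quasi-Monte Carlo, Rao bound, tractability.

## 1. Introduction.

The problem is to estimate $I=\int_{[0,1)^s}f(X)\,dX$ from $n$ values of $f$. Owen (1997) proved that scrambled nets have variance $O(n^{-3}(\log n)^{s-1})$ for smooth $f$. He also explained why the rate can be slow to appear. A scrambled $(0,m,s)$-net begins to suppress the ANOVA effect $f_u$ only when $n$ is about $s^{|u|}$. The sequences of Niederreiter and Xing (1996) balance every effect once $n$ is exponential in $s$. Those of Sobol' and Niederreiter favor the early variables, and their guarantees begin near $\prod_{j\in u}j$, apart from logarithms. These are properties of particular constructions. What one wants to know is how large $n$ has to be for any method, and what variance can be reached along the way.

The answer depends on the count $R(u)$ of Definition 1. If $u=\{j_1>j_2>\cdots>j_w\}$ and $w$ is fixed, then
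$$R(u)\asymp j_2\,j_4\,j_6\cdots .$$
Only every second index is charged, and the largest is free. Theorem 1 gives a rule that begins to suppress $f_u$ when $n$ reaches $C^{|u|}R(u)^{1+\varepsilon}$, for all $u$ at once. Theorem 2 is the resulting variance bound. Theorem 3 shows that for $n\le R(u)/2$, no algorithm gains more than a constant factor over Monte Carlo on all the effects up to $u$ in the natural order.

The main result, Theorem 4, concerns the least worst-case mean squared error $V^*(n,s)$ over the unit ball of a Sobolev space with smoothness $r$ and weights $\gamma_u$. Adaptive and nonlinear algorithms are allowed. For weights that are strongly ordered and light, in the sense of Definition 2,
$$V^*(n,s)=n^{-1+o(1)}\max_{|u|>0}\ \gamma_u\min\Big(1,\frac{R(u)}n\Big)^{2r}\tag{1.1}$$
uniformly in $s$. The weights need not have product form. One rule attains (1.1) for all such weights and all $r$. For weights that are only ordered and light, the theorem gives the best exponent that holds uniformly in $s$.

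As an illustration take $r=1$ and $\gamma_u=\prod_{j\in u}j^{-\lambda}$ with $\lambda>0$. The earlier dimension-free bounds known to us reach $n^{-3+\varepsilon}$ only for $\lambda\ge2$. By (1.1) the true threshold is $\lambda=1$. For $\lambda<1$ the rate takes hold when $\log n$ is about $s^{1-\lambda}$.

Section 2 gives notation and two lemmas. Section 3 presents the main device, an exact expansion of $I$ into integrals in which most variables are tied to one another. Section 4 builds the rule. Section 5 proves the lower bounds, including Theorem 5 on designs that do not know the order. Section 6 works out examples. Section 7 discusses earlier work and the limitations of the results.

## 2. Background.

Let $\mathcal A=\{1,\dots,s\}$. The letter $C$ denotes a finite constant that may change from line to line. It may depend on $r,\varepsilon,\delta,\theta$, and on the weights where we say so. It never depends on $n$, $s$, $u$, $k$ or $f$.

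### 2.1. ANOVA effects and their order.

For $f\in L^2[0,1)^s$ write $f=\sum_{u\subseteq\mathcal A}f_u$. Here $f_u$ depends only on the variables in $u$ and integrates to zero over each of them. Thus $f_\varnothing=I$.

For an integer $r\ge1$, say that $f$ has *smoothness $r$* if its weak derivatives $\partial^\nu f$, $\nu\in\{0,\dots,r\}^s$, are in $L^2$. Put $\|f_\varnothing\|_r=|I|$ and
$$\|f_u\|_r^2=\sum_{\nu\in\{1,\dots,r\}^u}\int(\partial^\nu f_u)^2\,dX .$$
For $r=1$ these are the norms in Lemma 2 of Owen (1997).

**DEFINITION 1.** For a finite set $u$ of positive integers let $N_u(J)=|\{j\in u:j\ge J\}|$. Write $v\preceq u$ if $N_v(J)\le N_u(J)$ for all $J$. Put
$$H(u)=\{v:\ 2N_v(J)\le N_u(J)\text{ for all }J\},\qquad R(u)=|H(u)|.$$

So $v\preceq u$ when $v$ comes from $u$ by deleting some variables and replacing others by earlier ones. The family $H(u)$ is closed under taking subsets, and
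$$v,v'\in H(u)\quad\Longrightarrow\quad v\cup v'\preceq u.\tag{2.1}$$

Let $u=\{j_1>\cdots>j_w\}$ and $q=\lfloor w/2\rfloor$. Then $v\in H(u)$ exactly when $|v|\le q$ and the $i$th largest element of $v$ is at most $j_{2i}$ for each $i$. Hence
$$\frac1{2^qq!}\prod_{i=1}^qj_{2i}\le R(u)\le\prod_{i=1}^q(1+j_{2i}).\tag{2.2}$$
For the left side choose distinct integers $b_i\le j_{2i}$ in the order $i=q,\dots,1$. There are $j_{2i}-(q-i)\ge j_{2i}/2$ choices at each stage.

### 2.2. Weighted classes.

Following Sloan and Woźniakowski (1998), attach a weight $\gamma_u\ge0$ to each finite set of positive integers. We take $\gamma_\varnothing=1$ and $\gamma_{\{1\}}>0$. Put
$$\|f\|_{r,\gamma}^2=\sum_{u\subseteq\mathcal A}\gamma_u^{-1}\|f_u\|_r^2,$$
where $\gamma_u=0$ forces $f_u=0$. Let $\bar u=u$ if $|u|$ is odd, and $\bar u=u\cup\{1\}$ if $|u|$ is even.

**DEFINITION 2.** The weights are *ordered* if there is $\eta\in(0,1]$ such that $\gamma_v\ge\eta^{|u|}\gamma_u$ whenever $|u|>0$ and $v\preceq u$. They are *strongly ordered* if this holds whenever $|u|>0$ and $v\preceq\bar u$. They are *light* if $\sup_{|u|=w}\gamma_u^{1/w}\to0$ as $w\to\infty$.

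Product weights $\gamma_u=\prod_{j\in u}\gamma_j$ with $1\ge\gamma_1\ge\gamma_2\ge\cdots$ are strongly ordered. They are light if $\gamma_j\to0$.

An *algorithm* evaluates $f$ at no more than $n$ points and returns an estimate $\hat I$. The points and the estimate may be any measurable functions of a random seed and the values already seen. Define
$$V^*(n,s)=\inf_{\text{algorithms}}\ \sup_{\|f\|_{r,\gamma}\le1}E(\hat I-I)^2 .$$

### 2.3. Walsh functions and gains.

Ignoring a null set, identify $x=\sum_{d\ge1}x_d2^{-d}$ with its sequence of binary digits. For an integer $\ell=\sum_{d\ge1}\ell_d2^{d-1}\ge0$ let $\chi_\ell(x)=(-1)^{\sum_d\ell_dx_d}$. Digitwise addition modulo 2 is written $\oplus$.

For $k=(k_1,\dots,k_s)$ put $\chi_k(X)=\prod_j\chi_{k_j}(X^j)$, $\hat f(k)=\int f\chi_k\,dX$ and $u(k)=\{j:k_j\ne0\}$. The effect $f_u$ is the part of the Walsh series with $u(k)=u$.

Take random nodes $x_i$ and real coefficients $c_i$, and let $F(k)=\sum_ic_i\chi_k(x_i)$. Suppose that $F(0)=1$. With $Y$ uniform on the cube and independent of the rest, set $\hat I=\sum_ic_if(x_i\oplus Y)$. As a function of $Y$ this has Walsh coefficients $F(k)\hat f(k)$. Therefore its conditional mean is $I$, and
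$$V(\hat I)=\frac1n\sum_{k\ne0}\Gamma(k)\hat f(k)^2,\qquad \Gamma(k)=nE\,F(k)^2.\tag{2.3}$$
As in Owen (1997) we call the $\Gamma(k)$ gains. Simple Monte Carlo has all gains equal to one.

Following Dick (2008), let $\mu_r(\ell)$ be the largest sum of at most $r$ distinct positions $d$ with $\ell_d=1$. Put
$$\rho(\ell)=\rho_r(\ell)=2^{\mu_r(\ell)/r},\qquad\rho(k)=\prod_j\rho(k_j).$$
Every nonzero digit of $\ell\oplus\ell'$ is a nonzero digit of $\ell$ or of $\ell'$, so
$$\rho(\ell\oplus\ell')\le\rho(\ell)\rho(\ell').\tag{2.4}$$

### 2.4. Elementary lemmas.

**LEMMA 1.** *Let $\delta\in(0,1)$. Then $\sum_\ell\rho(\ell)^{-1-\delta}<\infty$. If $f$ has smoothness $r$ and $|u|>0$, then*
$$\sum_{k:\,u(k)=u}\rho(k)^{2r-\delta}\hat f(k)^2\le C^{|u|}\|f_u\|_r^2 .$$

**PROOF.** Call the set $D$ of positions that attains $\mu_r(\ell)$ the top of $\ell$, and write $\Sigma D$ for its sum. If $|D|<r$, one integer has top $D$. If $|D|=r$, there are $2^{\min D-1}\le2^{\Sigma D/r}$ of them. So the first sum is at most $\sum_{|D|\le r}2^{-\delta\Sigma D/r}$, which is finite.

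Let $\tau_d$ act on functions by flipping digit $d$ of the argument. Then $\Pi_D=\prod_{d\in D}(1-\tau_d)/2$ is the orthogonal projection onto those $\chi_\ell$ that have $\ell_d=1$ for all $d\in D$. Let $\nu=|D|$, and let $x^0$ be $x$ with the digits in $D$ set to zero. For a smooth univariate $g$,
$$|\Pi_Dg(x)|=2^{-\nu}\Big|\int_{\prod_{d\in D}[0,2^{-d}]}g^{(\nu)}\Big(x^0+\sum_dt_d\Big)\,dt\Big| .$$
The map $x\mapsto x^0$ is a $2^\nu$-to-one piecewise translation. Minkowski's inequality therefore gives $\|\Pi_Dg\|_{L^2}\le2^{-\Sigma D}\|g^{(\nu)}\|_{L^2}$.

Apply this in each variable of $f_u$, and pass to weak derivatives by density. The sum of $\hat f(k)^2$ over those $k$ with $u(k)=u$ and given tops $D_j$ is at most $\|f_u\|_r^2\prod_{j\in u}4^{-\Sigma D_j}$. Multiply by $\prod_j2^{(2-\delta/r)\Sigma D_j}$ and sum over the tops. □

The next lemma supplies the only quadrature that we need. It is two dimensional.

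**LEMMA 2.** *There are random functions $Z_m(\ell)$, $m\ge0$, and $W_m(\ell,\ell')$, $m\ge1$, with the following properties.*

(a) *$Z_0=1$. For $m\ge1$, $Z_m(0)=W_m(\ell,0)=W_m(0,\ell')=0$. Moreover*
$$\sum_{m\ge0}Z_m(\ell)=1_{\ell=0},\qquad\sum_{m\ge1}W_m(\ell,\ell')=1_{\ell=\ell'\ne0}.$$

(b) *$Z_m$ is a linear combination of at most $2^m$ functions $\ell\mapsto\chi_\ell(x)$. Likewise $W_m$ is a linear combination of at most $4\cdot2^m$ functions $(\ell,\ell')\mapsto\chi_\ell(x)\chi_{\ell'}(x')$.*

(c) *At every argument $\sum_m|Z_m|\le2$ and $\sum_m|W_m|\le4$. Both $E|Z_m|$ and $E|W_m|$ are at most $8\cdot2^{-m}$.*

(d) *For every $r$ and $\delta>0$, $Z_m(\ell)\ne0$ implies $2^m\le C\rho(\ell)^{1+\delta}$, and $W_m(\ell,\ell')\ne0$ implies $2^m\le C(\rho(\ell)\rho(\ell'))^{1+\delta}$.*

**PROOF.** By Lemma 1, for integers $r,i\ge1$ there is a probability distribution $p_{r,i}$ on the pairs $(\ell,\ell')\ne(0,0)$ proportional to $(\rho_r(\ell)\rho_r(\ell'))^{-1-1/i}$. Let $p=\sum_{r,i}2^{-r-i-1}p_{r,i}$. Its total mass is $1/2$. For every $r$ and $\delta$ we have $1/p\le C(\rho(\ell)\rho(\ell'))^{1+\delta}$.

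Draw independent uniform points $(y_m,y_m')$, $m\ge1$, from the square. Let $M(\ell,\ell')$ be the first $m$ with $\chi_\ell(y_m)\chi_{\ell'}(y'_m)=-1$, so that $M(0,0)=\infty$. For any other pair $P(M=m)=2^{-m}$, and hence $P(2^M>2/p)\le p$.

Condition on the event that $2^M\le2/p$ for all nonzero pairs. This event has probability at least $1/2$. After conditioning, $P(M=m)\le2\cdot2^{-m}$.

The average of $\chi_\ell(x)\chi_{\ell'}(x')$ over the $2^m$ digital sums of subsets of the first $m$ points is $1_{M>m}$. So $\Delta_m=1_{M=m}$ is a linear combination of evaluations at those $2^m$ sums. For $m\ge1$ set $Z_m(\ell)=-\Delta_m(\ell,0)$ and
$$W_m(\ell,\ell')=\Delta_m(\ell,\ell')-\Delta_m(\ell\oplus\ell',0)-\Delta_m(0,\ell')+\Delta_m(\ell',0).$$
Since $\sum_m\Delta_m$ is the indicator of a nonzero pair, (a), (b) and (c) follow by inspection. Part (d) follows from the conditioning and (2.4). □

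## 3. Tied variables.

For $A\subseteq\mathcal A$ write $k(A)=\bigoplus_{j\in A}k_j$. If all variables in $A$ are given the same value $x$, their joint contribution to $\chi_k$ is $\chi_{k(A)}(x)$.

Tying all $s$ variables together therefore integrates a nonconstant $\chi_k$ correctly unless $k(\mathcal A)=0$. In particular it handles every main effect. It fails only through cancellation, and a cancellation uses at least two variables. We will pay once for each cancellation instead of once for each variable.

Give variable $j$ a key $U_j$, where $U_1,U_2,\dots$ are independent and uniform on $[0,1]$. Split $[0,1]$ in steps $a=1,\dots,2s$:

- Step $2j-1$ splits the current interval containing $U_j$ into its parts $\{t<U_j\}$ and $\{t\ge U_j\}$.
- Step $2j$ splits the second of these into $\{U_j\}$ and the rest.

Let $P_a$ and $Q_a$ be the sets of $j\in\mathcal A$ whose keys lie in the two parts created at step $a$. Either may be empty. Put $K_a=P_a\cup Q_a$. For $a'>a$, the set $K_{a'}$ lies in $P_a$, lies in $Q_a$, or is disjoint from $K_a$. After step $2j$, variable $j$ is alone in its interval.

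For $S\subseteq\{1,\dots,2s\}$ and $a\in S$ define
$$P_a^S=P_a\setminus\bigcup_{a'\in S,\ a'>a}K_{a'},\qquad Q_a^S=Q_a\setminus\bigcup_{a'\in S,\ a'>a}K_{a'},\qquad B^S=\mathcal A\setminus\bigcup_{a\in S}K_a .$$
These $2|S|+1$ sets are disjoint and cover $\mathcal A$.

**LEMMA 3.** *For every $k$,*
$$1_{k=0}=\sum_S(-1)^{|S|}\,1_{k(B^S)=0}\prod_{a\in S}1_{k(P_a^S)=k(Q_a^S)\ne0}.$$

**PROOF.** First we show that
$$1_{k=0}=1_{k(\mathcal A)=0}\prod_{a=1}^{2s}\big(1-1_{k(P_a)=k(Q_a)\ne0}\big).\tag{3.1}$$
This is clear if $k=0$ or $k(\mathcal A)\ne0$. Otherwise consider the first step $a$ that creates a part with nonzero sum. Such a step exists because every variable is eventually alone. At that step $k(K_a)=0$, so $k(P_a)=k(Q_a)\ne0$ and the product vanishes.

Expand (3.1) and compare its term for $S$ with the term in the lemma. Take the $a\in S$ in decreasing order. Suppose that the factors for all $a'>a$ equal one in both terms. Then $k(K_{a'})=0$ for those $a'$. Each of $P_a\setminus P_a^S$ and $Q_a\setminus Q_a^S$ is a disjoint union of such sets. Hence the two factors for $a$ agree. If all the factors equal one, the same argument gives $k(B^S)=k(\mathcal A)$. □

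Call $S$ *active* for $u$ if both $P_a^S$ and $Q_a^S$ meet $u$ for every $a\in S$. The empty set is active. For $S=\{a_1<\cdots<a_q\}$ put $a_0=0$ and
$$G(S)=\prod_{i=1}^q(a_i-a_{i-1}).$$
This product of gaps measures the cost of locating $S$. The next lemma bounds it twice. The sure bound will give exactness, and the moment bound will control the gains.

**LEMMA 4.** *Let $|u|=w\ge1$.*

(a) *At most $2^{w-1}$ sets are active for $u$. Each has $|S|\le w/2$ and $G(S)\le3^{|S|}R(u)$.*

(b) *For $0<\theta<1$, $\ E\max_{S\text{ active}}G(S)^\theta\le C^w$.*

**PROOF.** The keys of $u$ have $w-1$ spacings between them. For each spacing mark the first step that separates its two endpoints. The marked steps are exactly those for which $P_a$ and $Q_a$ both meet $u$. An active set consists of marked steps, which gives the count.

Let $S$ be active. Each $a\in S$ has its own two elements of $u$, one in $P_a^S$ and one in $Q_a^S$. Neither was alone before step $a$, so both are at least $a/2$. Thus
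$$2\,|\{a\in S:a\ge2J-1\}|\le N_u(J)\qquad\text{for all }J.\tag{3.2}$$
Taking $J=1$ gives $|S|\le w/2$.

There are $G(S)$ sets $\{b_1<\cdots<b_q\}$ with $a_{i-1}<b_i\le a_i$. By (3.2), the image of each under $b\mapsto\lceil b/2\rceil$ belongs to $H(u)$. An image has at most $3^q$ preimages. This proves (a).

For (b) choose $\delta>0$ with $\theta'=(1+\delta)\theta<1$, and let $\varphi(a)=\max(1,a/w)^{1+\delta}$. Since $\varphi$ is nondecreasing,
$$\sum_i\frac{a_i-a_{i-1}}{\varphi(a_i)}\le\sum_{a\ge1}\frac1{\varphi(a)}\le w+\frac w\delta .$$
Using $x\le e^x$ on each summand, every active $S$ satisfies
$$G(S)\le C^w\prod_{a\text{ marked}}\varphi(a).\tag{3.3}$$

Now reveal the keys of $u$, and then all other keys in increasing order of index, continuing past $s$. For $z>w$, the $z$th key revealed has index at most $z$. Its rank among the first $z$ keys is uniform and independent of their earlier relative order. So if $i$ of the original spacings are still empty, it falls in one of them with probability $i/z$.

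Let $L_i$ be the value of $z$ at which the number of empty spacings drops from $i$ to $i-1$, and let $L_w=w$. The marked step of the spacing filled at time $L_i$ is at most $2L_i$. Therefore
$$\prod_{a\text{ marked}}\max(1,a/w)\le2^w\prod_{i=1}^{w-1}\frac{L_i}w=2^w\prod_{i=1}^{w-1}\Big(\frac{L_i}{L_{i+1}}\Big)^i .\tag{3.4}$$

Condition on the ranks up to time $L_{i+1}=y$. For an integer $x\ge y+1$,
$$P(L_i\ge x)=\prod_{z=y+1}^{x-1}\Big(1-\frac iz\Big)\le\Big(\frac{y+1}x\Big)^i .$$
Thus $(L_i/(y+1))^i$ is at least $t\ge1$ with probability at most $1/t$. Its moment of order $\theta'$ is therefore at most $1/(1-\theta')$. Also $((y+1)/y)^i\le e$, because $y\ge w>i$.

Each factor of the last product in (3.4), raised to the power $\theta'$, thus has conditional mean at most $e/(1-\theta')$. Successive conditioning and (3.3) finish the proof. □

## 4. The rule and its variance.

Take independent copies $(Z^a,W^a)$, $a\ge0$, of the functions in Lemma 2, independent of the keys. An *index* $\iota$ consists of a set $S$, a level $m_0\ge0$, and levels $m_a\ge1$ for $a\in S$. Put
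$$T_\iota(k)=(-1)^{|S|}Z^0_{m_0}\big(k(B^S)\big)\prod_{a\in S}W^a_{m_a}\big(k(P_a^S),k(Q_a^S)\big).$$

By Lemma 2(a), $T_\iota(k)=0$ unless $S$ is active for $u(k)$. For $k\ne0$ and $w=|u(k)|$, Lemmas 2, 3 and 4(a) give
$$\sum_\iota T_\iota(k)=0,\qquad\sum_\iota|T_\iota(k)|\le2^{w-1}\cdot2\cdot4^{w/2}=4^w .\tag{4.1}$$

By Lemma 2(b), $T_\iota$ is a linear combination of functions $k\mapsto\chi_k(x)$ with at most
$$n_\iota=2^{m_0}\prod_{a\in S}(4\cdot2^{m_a})$$
nodes $x$. The coordinates of each node are constant on $B^S$ and on every $P_a^S$ and $Q_a^S$.

It remains to choose which terms to keep. Let $\omega(m)=m(m+1)2^m$. For $a\in S$, let $h_a$ be the number of binary digits in the gap of $S$ that ends at $a$. Define the price of $\iota$ by
$$\pi_\iota=\omega(m_0+1)\prod_{a\in S}4\,\omega(m_a)\,\omega(h_a).$$
We have $\sum_{m\ge1}1/(m(m+1))=1$, and $2^{h-1}$ integers have $h$ digits. So the sum of $1/\omega(h)$ over all possible gaps is $1/2$. A set is determined by its gaps, and therefore
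$$\sum_\iota\frac{n_\iota}{\pi_\iota}\le\frac12\sum_{q\ge0}2^{-q}=1.\tag{4.2}$$

**DEFINITION 3.** For $n\ge4$ let $F_n=\sum_{\pi_\iota\le n}T_\iota$. The *tied rule* $\hat I_n$ is the digitally shifted rule of Section 2.3 with $F=F_n$.

By (4.2) the rule has at most $n$ nodes. The index with $S=\varnothing$ and $m_0=0$ has price 4 and $T_\iota=1$. All other terms vanish at $k=0$, so $F_n(0)=1$ and $\hat I_n$ is unbiased. Nodes are retained as $n$ grows. The construction does not involve $r$, $\varepsilon$ or any weights.

**THEOREM 1.** *For every $r\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C$ such that, for all $s$, $n\ge4$ and $k\ne0$, the gains of the tied rule satisfy, with $u=u(k)$,*
$$\Gamma(k)\le C^{|u|}n^\varepsilon,$$
*and*
$$\Gamma(k)=0\qquad\text{if }\ n\ge C^{|u|}\big(R(u)\rho(k)\big)^{1+\varepsilon}.$$

**PROOF.** Let $w=|u|$ and $\theta=1-\varepsilon$. By (4.1), $F_n(k)=-\sum_{\pi_\iota>n}T_\iota(k)$, and so
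$$F_n(k)^2\le4^wn^{-\theta}\sum_\iota|T_\iota(k)|\,\pi_\iota^\theta .$$

Fix the keys and an active $S$. The factors of $T_\iota(k)$ are then independent, and $\sum_m2^{-m}\omega(m+1)^\theta<\infty$. By Lemma 2(c), the expected sum over the levels is at most $C^{|S|+1}\prod_{a\in S}\omega(h_a)^\theta$.

For any $\delta>0$ we have
$$\omega(m)\le C2^{(1+\delta)m},\qquad\prod_{a\in S}\omega(h_a)\le C^{|S|}G(S)^{1+\delta}.\tag{4.3}$$
Choose $\delta$ with $(1+\delta)\theta<1$. Sum over the at most $2^{w-1}$ active sets and apply Lemma 4(b). This gives $EF_n(k)^2\le C^wn^{-\theta}$, which is the first claim.

For the second claim suppose that $T_\iota(k)\ne0$. The sets $B^S,P_a^S,Q_a^S$ are disjoint. So Lemma 2(d) and (2.4) give
$$2^{m_0}\prod_{a\in S}2^{m_a}\le C^w\rho(k)^{1+\delta}.$$
By (4.3) and Lemma 4(a),
$$\pi_\iota\le C^w\big(R(u)\rho(k)\big)^{(1+\delta)^2}.$$
Take $(1+\delta)^2\le1+\varepsilon$. Under the stated condition on $n$, every nonzero term is kept, and $F_n(k)=0$ by (4.1). □

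Write
$$\psi_u=\min(1,R(u)/n)^{2r}.$$

**THEOREM 2.** *For every $r\ge1$ and $\varepsilon>0$ there is a constant $C$ such that, for all $s$, all $n\ge4$ and all $f$ of smoothness $r$,*
$$V(\hat I_n)\le n^{-1+\varepsilon}\sum_{|u|>0}C^{|u|}\psi_u\|f_u\|_r^2 .$$

**PROOF.** Apply Theorem 1 with a small $\delta$ in place of $\varepsilon$. If $u(k)=u$ and $\Gamma(k)\ne0$, then $\rho(k)\ge C^{-|u|}n^{1-\delta}/R(u)$. Also $\rho(k)\ge1$. Hence
$$1\le C^{|u|}n^\delta\min(1,R(u)/n)\,\rho(k).$$
Raise this to the power $2r-\delta$, and use $\min(1,R(u)/n)\ge1/n$. With the first bound of Theorem 1 we get
$$\Gamma(k)\le C^{|u|}n^{(2r+2)\delta}\,\psi_u\,\rho(k)^{2r-\delta}.$$
Insert this in (2.3), apply Lemma 1, and take $(2r+2)\delta\le\varepsilon$. □

## 5. Lower bounds and the minimax variance.

For $\xi\in\mathbb Z^s$ let $e_\xi(X)=\exp(2\pi\sqrt{-1}\,\xi\cdot X)$. Norms are extended to complex functions in the usual way.

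**LEMMA 5.** *Let $\Xi\subset\mathbb Z^s$ have $2n$ elements. Let $\|\cdot\|$ be a Hilbert norm in which the $e_\xi$, $\xi\in\Xi-\Xi$, are orthogonal with $\|e_\xi\|^2\le\Lambda$. Then every algorithm has worst-case mean squared error at least $1/(192\,n\Lambda)$ over the real functions of norm at most one in their span.*

**PROOF.** Put $N=2n$ and $\phi(X)=(e_\xi(X))_{\xi\in\Xi}$. Let $A$ be a standard Gaussian element of the real space of Hermitian $N\times N$ matrices, with inner product $\operatorname{tr}(AA')$. Then $g(X)=\phi(X)^*A\phi(X)$ is real and $\int g\,dX=\operatorname{tr}A$.

Each entry of $A$ has mean square one. The entries that contribute to a given frequency are independent. Hence $E\|g\|^2\le N^2\Lambda$, and $f=g/(2N\sqrt\Lambda)$ has norm at most one with probability at least $3/4$.

Fix the seed and run the algorithm on $f$. An evaluation at $X_i$ reveals the inner product of $A$ with $\phi(X_i)\phi(X_i)^*$. Condition on the observations one at a time. The component of $A$ orthogonal to these matrices remains standard Gaussian, even when the nodes are chosen adaptively.

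Let $\Pi$ be the projection of $\mathbb C^N$ onto the orthogonal complement of the vectors $\phi(X_i)$. It is orthogonal to every $\phi(X_i)\phi(X_i)^*$ and has rank at least $n$. So the conditional variance of $\operatorname{tr}A$ is at least
$$(\operatorname{tr}\Pi)^2/\operatorname{tr}(\Pi^2)\ge n .$$

A normal variable differs from any given number by at least half its standard deviation with probability above $0.6$. Thus, with probability at least $1/3$, both $\|f\|\le1$ and
$$(\hat I-I)^2\ge\frac{n/4}{4N^2\Lambda}=\frac1{64\,n\Lambda}.$$
Average over the seed. The worst case over the unit ball is at least one third of this quantity. □

**THEOREM 3.** *Let $u\subseteq\mathcal A$ and $n\le R(u)/2$. Consider the real trigonometric polynomials with $\int f^2dX\le1$, frequencies in $\{-1,0,1\}^s$, and $f_v=0$ unless $v\preceq u$. Every algorithm has worst-case mean squared error at least $1/(192n)$ on this class.*

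**PROOF.** Let $\Xi$ consist of the indicator vectors of $2n$ members of $H(u)$. By (2.1), each difference has support $v\preceq u$. Apply Lemma 5 with the $L^2$ norm. □

Now put
$$\Psi(n,s)=\max_{\varnothing\ne u\subseteq\mathcal A}\gamma_u\psi_u .$$

**THEOREM 4.** *Fix $r\ge1$ and $\varepsilon>0$.*

(a) *For arbitrary weights and $n\ge4$,*
$$V^*(n,s)\le\sup_{\|f\|_{r,\gamma}\le1}V(\hat I_n)\le n^{-1+\varepsilon}\max_{\varnothing\ne u\subseteq\mathcal A}C^{|u|}\gamma_u\psi_u .$$

(b) *For ordered weights there is $c>0$, depending only on $r$ and $\eta$, such that*
$$V^*(n,s)\ge n^{-1}c^{|u|}\gamma_u\psi_u$$
*for every $u\subseteq\mathcal A$ that has odd size or has $R(u)\ge2n$. For strongly ordered weights this holds for every nonempty $u\subseteq\mathcal A$.*

(c) *For strongly ordered light weights there is $C$, depending also on the weights, such that for all $n\ge4$ and all $s$,*
$$C^{-1}n^{-1-\varepsilon}\Psi(n,s)\le V^*(n,s)\le\sup_{\|f\|_{r,\gamma}\le1}V(\hat I_n)\le Cn^{-1+\varepsilon}\Psi(n,s).$$

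(d) *For ordered light weights let*
$$\beta_0=\sup\{\beta\ge0:\ \sup_u\gamma_uR(u)^{2\beta}<\infty\}.$$
*The supremum of those $\beta$ for which $\sup_sV^*(n,s)=O(n^{-1-2\beta})$ is $\min(r,\beta_0)$. The tied rule attains every smaller exponent.*

**PROOF.** Part (a) is immediate from Theorem 2.

For (b) we may assume that $\gamma_u>0$. The exponentials are orthogonal in $\|\cdot\|_{r,\gamma}$. Put $B=r(2\pi)^{2r}$. If $\xi$ has support $v$, then
$$\|e_\xi\|_{r,\gamma}^2\le\gamma_v^{-1}B^{|v|}\prod_{j\in v}|\xi_j|^{2r}.\tag{5.1}$$
When $R(u)\ge2n$, use the set $\Xi$ from Theorem 3. Lemma 5 applies with $\Lambda=(B/\eta)^{|u|}/\gamma_u$.

For the other cases let $H'$ be the family of those members of $H(u)$ that omit the variable 1. It has at least $R(u)/2$ members. If $v,v'\in H'$, then
$$\{1\}\cup v\cup v'\preceq\bar u .$$
For thresholds $J\ge2$ this is (2.1). For $J=1$ it follows from $1+2\lfloor N_u(2)/2\rfloor\le|\bar u|$.

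Take the indicator vector of each $v\in H'$ and replace its first coordinate by each of $0,1,\dots,\lceil4n/R(u)\rceil-1$. This gives at least $2n$ distinct vectors. Let $\Xi$ consist of $2n$ of them. Each difference has support $\preceq\bar u$, and $\bar u=u$ when $|u|$ is odd. In both remaining cases (5.1) therefore allows
$$\Lambda=\gamma_u^{-1}\eta^{-|u|}B^{|u|+1}\max(1,4n/R(u))^{2r}.$$
Lemma 5 now gives (b).

In the rest of the proof constants may depend on the weights. Ordered weights satisfy $\gamma_u\le\eta^{-|u|}$. If they are also light, then
$$\sup_uA^{|u|}\gamma_u^\delta<\infty\qquad\text{for all }A,\delta>0.\tag{5.2}$$
Take $\delta\in(0,1)$. Since $\psi_u\le1$, the maximum in (a) is at most $C\Psi^{1-\delta}$. Likewise $\max_uc^{|u|}\gamma_u\psi_u\ge C^{-1}\Psi^{1+\delta}$. Also $\Psi\ge\gamma_{\{1\}}n^{-2r}$, so $\Psi^{-\delta}\le Cn^{2r\delta}$. Taking $\delta$ small, and reducing $\varepsilon$ in (a), proves (c). The upper bound did not use strong ordering.

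For (d), suppose that $0\le\beta\le r$ and $\gamma_uR(u)^{2\beta}$ is bounded. Then $\psi_u\le(R(u)/n)^{2\beta}$ gives $\Psi\le Cn^{-2\beta}$. So the tied rule attains every exponent below $\min(r,\beta_0)$.

Conversely, suppose that $\sup_sV^*(n,s)\le Cn^{-1-2\beta}$ with $\beta>0$. Part (b) with $u=\{1\}$ gives $\beta\le r$. If $R(u)\ge2$, part (b) with $n=\lfloor R(u)/2\rfloor$ gives $c^{|u|}\gamma_u\le CR(u)^{-2\beta}$. By (5.2), $\gamma_u^{1+\delta}R(u)^{2\beta}$ is bounded for every $\delta>0$. Hence $\beta\le\beta_0$. □

The tied rule uses one piece of prior information, the order of the variables. A nonadaptive method cannot dispense with it.

**THEOREM 5.** *Let the weights be ordered and $s\ge2n$. Suppose that the nodes $X_1,\dots,X_n$ have a joint distribution that does not depend on $f$. Then there is $i\le2n$ with the following property. On the unit ball of $\|\cdot\|_{r,\gamma}$ with variables $1$ and $i$ interchanged, every estimate based on these nodes has worst-case mean squared error at least $c\,\gamma_{\{1,2n\}}/n$. Here $c>0$ depends only on $r$ and $\eta$.*

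**PROOF.** Assume that $\gamma_{\{1,2n\}}>0$. Let $z_j(X)=\exp(2\pi\sqrt{-1}\,X^j)$. Let $a_1,\dots,a_{2n}$ have independent standard normal real and imaginary parts. Put
$$g=\sum_{j\le2n}a_jz_j,\qquad g_i=\operatorname{Re}(\bar z_ig),\qquad\text{so that}\quad\int g_i\,dX=\operatorname{Re}a_i .$$

Reveal the nodes and the values of $g$ there. These determine the values of $g_i$. Let $\Pi$ project $\mathbb C^{2n}$ onto the coefficient vectors for which $g$ vanishes at all the nodes. Then $\operatorname{Re}a_i$ is conditionally normal with variance $\Pi_{ii}\in[0,1]$.

Since $\operatorname{tr}\Pi\ge n$, some $i$ has $E\Pi_{ii}\ge1/2$. For that $i$, $P(\Pi_{ii}\ge1/4)\ge1/3$. Any estimate of $\int g_i\,dX$ therefore errs by at least $1/4$ with probability at least $0.2$.

After the interchange, the nonconstant effects of $g_i$ are indexed by sets $\{1,j\}$ with $j\le2n$. By (5.1), its expected squared norm is at most
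$$\Lambda'=\frac{2nB^2}{\eta^2\gamma_{\{1,2n\}}} .$$
So $g_i/\sqrt{10\Lambda'}$ lies in the unit ball with probability at least $0.9$. With probability at least $0.1$ it lies there and incurs squared error at least $1/(160\Lambda')$. □

## 6. Examples.

### 6.1. Interactions of bounded order.

Let $\gamma_u=1$ for $|u|\le d$ and $\gamma_u=0$ otherwise, with $d$ fixed and $s\ge d$. These weights are ordered and light. They are strongly ordered when $d$ is odd. By (2.2), the largest relevant $R(u)$ is of order $s^{\lfloor d/2\rfloor}$. For odd $d$, uniformly in $s$,
$$V^*(n,s)=n^{-1+o(1)}\min\big(1,\ s^{(d-1)/2}/n\big)^{2r}.$$

For $r=1$ and $d=3$, the improvement over Monte Carlo begins near $n=s$, and the variance is then about $s^2/n^3$. The corresponding analysis of scrambled $(0,m,s)$-nets has the improvement beginning near $n=s^3$, with a variance bound of about $s^4/n^3$.

For even $d$, parts (a) and (b) of Theorem 4 place the onset near $s^{d/2}$. They do not give matching bounds beyond it.

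### 6.2. Weights without product form.

Let $\gamma_u=(\max u)^{-\lambda}$ for $1\le|u|\le d$ and $\gamma_u=0$ for $|u|>d$, where $\lambda>0$ and $d\ge2$. These weights are ordered and light, and (2.2) gives $\beta_0=\lambda/(2\lfloor d/2\rfloor)$. The best dimension-free exponent for the variance is therefore
$$1+\min\big(2r,\ \lambda/\lfloor d/2\rfloor\big).$$
Raising $d$ from an even number to the next odd number does not change it.

### 6.3. Polynomially decaying weights.

Let $w=|u|$, $P=\prod_{j\in u}j$ and
$$\gamma_u=(w!)^\tau P^{-\lambda},\qquad0\le\tau<\lambda .$$
If $v\preceq u$ and $|v|=q$, then $\prod_{j\in v}j\le P/(w-q)!$. It follows that $\gamma_u\le2^{\tau w}\gamma_v$. Also $\gamma_{\bar u}\ge\gamma_u$ and $\gamma_u\le(w!)^{\tau-\lambda}$. So the weights are strongly ordered and light.

At most $x^{1+\delta}\zeta(1+\delta)^q/q!$ sets of size $q$ have product at most $x$. Summing over $q$, the number of $v\preceq u$ is at most $C^wP^{1+\delta}/w!$. By (2.1), $R(u)^2$ is at most $3^w$ times that number. Hence, for $\beta>0$ and with $C$ depending also on $\beta$,
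$$\gamma_uR(u)^{2\beta}\le C^w(w!)^{\tau-\beta}P^{(1+\delta)\beta-\lambda}.\tag{6.1}$$
This is bounded when $\tau<\beta<\lambda$ and $\delta$ is small. The sets $\{j,j+1\}$ show that $\beta_0\le\lambda$. Thus $\beta_0=\lambda$, and the best dimension-free exponent for the variance is
$$1+2\min(r,\lambda).\tag{6.2}$$
By Theorem 5, a nonadaptive design that must serve for every ordering of the variables cannot have exponent above $1+\lambda$.

Theorem 4(c) also describes the passage from (6.2) to the fixed-dimension rate. Let $s=\lceil(\log n)^\kappa\rceil$ with $\kappa>1$. Then
$$V^*(n,s)=n^{-1-2\min(r,\beta_\kappa)+o(1)},\qquad\beta_\kappa=\frac{\kappa\lambda-\tau}{\kappa-1}.\tag{6.3}$$

For the upper bound take $\lambda<\beta<\beta_\kappa$, so that $\kappa(\beta-\lambda)<\beta-\tau$. Since $P\le s^w$, (6.1) is at most a constant times
$$\big(s^{(1+\delta)\beta-\lambda}/w^{\beta-\tau-\delta}\big)^w .$$
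For small $\delta$ and large $n$, this is at most one unless $w\le(\log n)^{1-\delta'}$ for some fixed $\delta'>0$. In that case it is at most $n^{o(1)}$. So $\Psi\le n^{-2\min(r,\beta)+o(1)}$.

For the lower bound let $u$ consist of the last $2q$ variables, where
$$q=\Big\lceil\frac{\log n}{(\kappa-1)\log\log n}\Big\rceil .$$
For large $n$ we have $R(u)\ge\binom{s-2q}q\ge n$, while $\gamma_u\ge n^{-2\beta_\kappa-o(1)}$. This set and $u=\{1\}$ together give (6.3).

In particular take $r=1$, $\tau=0$ and $\lambda<1$. The minimax variance is $n^{-3+o(1)}$ exactly when $\kappa\le1/(1-\lambda)$. In this sense the rate takes hold at $\log n=s^{1-\lambda}$.

## 7. Discussion.

Dimension-free randomized rates have been proved for scrambled Niederreiter points by Yue and Hickernell (2005), for scrambled polynomial lattice rules by Baldeaux and Dick (2011), and for random lattice rules by Kritzer, Kuo, Nuyens and Ullrich (2019). Median rules that need little or no prior knowledge of the class appear in Goda, Suzuki and Matsumoto (2024), Pan (2025), and Ye, Zhu and Pan (2026).

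The norms in these papers differ. For product weights $j^{-\lambda}$ in the present normalization, the best earlier variance exponent that we know is $1+\min(2r,\lambda)$. Equation (6.2) doubles the contribution of the weights. Theorem 5 shows that the earlier exponent cannot be exceeded by nonadaptive designs that ignore the order. Novak and Woźniakowski (2010) give the background on such exponents.

We charge one unit for each evaluation of $f$. Dick and Gnewuch (2014) and Gnewuch and Wnuk (2020) obtain optimal rates in models that charge according to the variables moved away from an anchor. The tied rule moves all the variables, so those results answer a different question.

The saving of one half in the exponent has a long history. Rao (1947) showed that an orthogonal array of fixed strength $d$ needs at least of order $s^{\lfloor d/2\rfloor}$ rows. BCH codes attain this for two levels; see Alon, Babai and Itai (1986). For polynomials of fixed total degree, related savings appear in Novak and Ritter (1999), Kuperberg (2006) and Dillon (2025). The count $R(u)$ is a version of Rao's bound for ordered variables. Lemma 5 combines his rank argument with the averaging method of Bakhvalov (1959).

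Several parts of the construction are also borrowed. Truncating a series of tensor product differences goes back to Smolyak (1963). Expanding an integral into low-dimensional ones is the basis of the changing dimension algorithm of Kuo, Sloan, Wasilkowski and Woźniakowski (2010). Lemma 1 is of the kind used by Dick (2011). The splitting in Section 3 is essentially a random search tree, as in Seidel and Aragon (1996), and the prices imitate the integer codes of Elias (1975). The step that we have not found in the published literature is to tie variables to one another along the tree, which yields Lemmas 3 and 4.

The results have several limitations.

1. The tied rule has negative coefficients, and its gain bound grows like $C^{|u|}n^\varepsilon$. It lacks the guarantee of scrambled $(0,m,s)$-nets that the variance is at most a fixed multiple of the Monte Carlo variance for every $f\in L^2$.
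2. We do not know whether equal coefficients can attain (1.1). That question appears close to the problem of how nearly orthogonal arrays with many levels can meet Rao's bound. See Hedayat, Sloane and Stufken (1999) and Harvey and Sahami (2024).
3. The factors $C^{|u|}$ matter when the weights are not light. For $\gamma_u\equiv1$ and $r=1$, Theorem 2 gives $C^sn^{-3+\varepsilon}$, but we do not identify the best $C$.
4. The constants have not been optimized, and we make no claim about performance at moderate $n$.

Finally, Theorem 5 does not cover adaptive algorithms. It remains open whether an algorithm can learn the order from the integrand and still attain (1.1).
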